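\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,natbib,geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{Remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\tr}{\operatorname{trace}}
\newcommand{\ii}{\mathrm{i}}
\allowdisplaybreaks

\title{The sharp trade-off between populations and observations for multiple sparse precision matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Suppose that $K$ Gaussian graphical models on $p$ variables share an edge set of maximum degree $d$, are otherwise unrelated, and supply only $n\ll d$ observations each. We determine how many populations are needed to recover the edge set. Let the eigenvalues lie in $[L,1/L]$, let the edges have strength of order $d^{-1/2}$, and put $q=(1-L)/(1+L)$. There is a sharp transition at $n_*=\log d/\log(1/q)$. Below it, the answer is $\exp(dq^{n})\log p$, up to a power of $n$ in the exponent, so it falls doubly exponentially in $n$. Above it, the answer is $(d/n)^{(1+o(1))n_*}\log p$, and a polynomial-time method attains it. No irrepresentability condition is used. We also find the exact exponent of the shortest confidence intervals for averages and contrasts of precision matrix entries across populations.
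\end{abstract}

\section{Introduction}

Let $x\sim N(0,\Sigma)$ be a $p$-variate random vector with precision matrix $\Omega=\Sigma^{-1}$. The nonzero off-diagonal entries of $\Omega$ are the edges of its conditional independence graph. When the maximum degree is $d$, the graphical lasso recovers this graph from order $d^2\log p$ observations, under an irrepresentability condition and a lower bound on the edge weights \citep{rav}. Its debiased version gives confidence intervals for the entries \citep{jvg}.

Data often come from $K$ populations that have the same graph but different edge weights. \cite{guo} and \cite{dan} proposed joint penalized likelihood estimators for this situation. \cite{bho}, whose paper is our starting point, analyze the group graphical lasso for fixed $K$. They obtain model selection consistency, and tests for linear combinations $\sum_k a_k\Omega^k_{ij}$, under two irrepresentability conditions and with $n\gtrsim d^2\log p$ observations in \emph{each} population. Without these conditions their tests need $p\ll\sqrt n$. A further estimator for the same setting is studied in \cite{bho2}. At such sample sizes each population could be analyzed alone. The purpose of joint estimation, however, is to let many populations compensate for few observations in each. We ask at what rate this exchange can be made.

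Several papers allow $K$ to grow. \cite{ren} test for common edges assuming $d(K+\log p)=o(n)$. \cite{tran} consider essentially the model used here and give a sufficient total sample size when $n>3d$. \cite{zha} allow very small $n$ by pooling the populations. They need irrepresentability, and they need the average covariance matrix to be entrywise close to the inverse of a matrix with the common graph, which a shared graph does not imply. The closest result for $n<d$ is that of \cite{ram}. For linear regressions with a common support and isotropic designs, they show that order $(d/n)^2\log p$ regressions are necessary and sufficient. In a graphical model the design of each nodewise regression has an unknown covariance matrix that changes with the population. These matrices are incidental parameters in the sense of \cite{ney}, and when $n\ll d$ none of them can be estimated.

In this work we determine the rate of exchange throughout the range $2\le n\ll d$. It is governed by the number $q$ that gives the rate of best polynomial approximation of $1/\sigma$ on the spectrum. Until $n$ reaches $n_*=\log d/\log(1/q)$, the \emph{logarithm} of the required number of populations decays geometrically in $n$, at the exact rate $q$. After that, the required number is a power of $d/n$ whose exponent is asymptotically $n_*$, in place of the exponent $2$ for isotropic designs. We also show that confidence intervals for linear combinations shrink like $K^{-\log(1/q)/\log(d/n)}$, far more slowly than $K^{-1/2}$.

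The first regime rests on two constructions. For the upper bound, we tilt the observations by complex exponential weights, chosen so that the unknown determinants nearly cancel. For the lower bound, we show that a family of rotation invariant mixtures satisfies an exact wave equation, and we solve it approximately on the space of priors. Other ingredients are borrowed. The pairing of polynomial approximation with moment matching comes from \cite{lep}, \cite{cai} and \cite{wu}. Unbiased estimation of powers of a covariance matrix, and its use to approximate the inverse, is due to \cite{kv1,kv2}. The search over neighborhoods follows \cite{mis}. Its greedy version follows \cite{das} and \cite{kel}, and is combined with the color-coding recursion of \cite{alo}.

Subsection \ref{sec:model} describes the model, and Section \ref{sec:main} states the main theorem. Its two halves are proved in Sections \ref{sec:upper} and \ref{sec:lower}. Section \ref{sec:inf} treats confidence intervals.

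\subsection{Notations}

For a matrix, $\|A\|$ and $\|A\|_F$ are the spectral and Frobenius norms. For a vector, $|x|$ is the Euclidean norm. For a signed measure, $\|\mu\|$ is the total mass of $|\mu|$. We write $H^2(P,P')=1-\int\sqrt{dP\,dP'}$, so that $H$ is a metric and $H^2\le\frac12\|P-P'\|$. Positive constants $c,C$ may change from line to line. Unless stated otherwise, they depend only on the numbers $L$ and $b$ fixed below.

\subsection{Model setup}\label{sec:model}

For $k=1,\dots,K$ we observe $n$ vectors from $N(0,\Sigma^k)$ in $\mathbb{R}^p$, all independent, and we put $\Omega^k=(\Sigma^k)^{-1}$. The strength of a pair $i\ne j$ is the group norm
\[
\theta_{ij}=\Big(\frac1K\sum_{k=1}^K(\Omega^k_{ij})^2\Big)^{1/2}.
\]
The common edge set is $S=\{(i,j):\theta_{ij}>0\}$, and $N_i$ is the set of neighbors of $i$. Fix $L\in(0,1)$ and $0<b\le(1-L)/8$. Let $\M_m$ be the set of symmetric $m\times m$ matrices with spectrum in $[L,1/L]$. This spectral condition is preserved by inversion and by passing to principal submatrices.

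\begin{assumption}\label{a1} (Bounded eigenvalues) $\Omega^k\in\M_p$ for every $k$.\end{assumption}
\begin{assumption}\label{a2} (Common sparsity) $|N_i|\le d$ for every $i$.\end{assumption}
\begin{assumption}\label{a3} (Edge strength) $\theta_{ij}\ge\beta$ on $S$, where $\beta=b/\sqrt d$.\end{assumption}

Let $\mathcal P$ be the class defined by these assumptions. Since $\sum_j\theta_{ij}^2\le L^{-2}$, the order $d^{-1/2}$ is the largest possible at a vertex of degree $d$. Weaker edges are discussed in Remark \ref{r:weak}. Put
\[
q=\frac{1-L}{1+L},\qquad n_*=\frac{\log d}{\log(1/q)},\qquad u(\sigma)=\frac{1+L^2-2L\sigma}{1-L^2}.
\]
Then $dq^{n_*}=1$, the map $u$ sends $[L,1/L]$ onto $[-1,1]$, and $u(0)=(q+q^{-1})/2$. The Chebyshev polynomials therefore satisfy
\begin{equation}\label{cheb}
\mathsf T_\ell(u(0))=(q^{\ell}+q^{-\ell})/2 .
\end{equation}

\section{Number of populations needed for model selection}\label{sec:main}

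\begin{theorem}\label{main}
Let $2\le n\le d<p$.
\begin{enumerate}
\item If
\[
K\ \ge\ \exp\big(Cn^3dq^n\big)\,(Cd/n)^{n_*}\log p,
\]
then there is an estimator $\hat S$ with $\PP(\hat S=S)\ge1-1/p$ throughout $\mathcal P$.
\item For each $\epsilon\in(0,1)$ there is $c_\epsilon>0$ with the following property. If $n\le c_\epsilon d$, $p\ge d^2$ and
\[
K\ \le\ \max\Big\{\exp\big(cn^{-4}dq^n\big),\ (d/n)^{(1-\epsilon)n_*}\Big\}\log p,
\]
then every estimator has $\PP(\hat S=S)<1/2$ at some member of $\mathcal P$.
\end{enumerate}
\end{theorem}

Let $K^*$ be the least $K$ for which some estimator recovers $S$ with probability at least $1/2$ throughout $\mathcal P$.

\begin{corollary}\label{cor}
Fix $\epsilon\in(0,1)$, and let $d/n\to\infty$ with $p\ge d^2$.
\begin{enumerate}
\item If $2\le n\le(1-\epsilon)n_*$, then eventually $cn^{-4}dq^n\le\log(K^*/\log p)\le Cn^3dq^n$. In particular, if $n/n_*\to\alpha\in[0,1)$, then $K^*=\exp(d^{1-\alpha+o(1)})\log p$.
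\item If $n\ge(1+\epsilon)n_*$, then $K^*=(d/n)^{(1+o(1))n_*}\log p$.
\end{enumerate}
\end{corollary}
\begin{proof}
In the first case $dq^n\ge d^\epsilon$, which dominates $n_*\log(Cd/n)$. In the second, $n^3dq^n\to0$.
\end{proof}

\begin{Remark}\label{r:weak}
The first regime hardly depends on the edge strength. Decreasing $\beta$ enlarges $\mathcal P$, so the lower bound persists. Lemmas \ref{agg} and \ref{tilt} below hold for every $\beta\le1$. Hence part 1 of Corollary \ref{cor} holds for all $\exp(-d^\epsilon)\le\beta\le b/\sqrt d$.
\end{Remark}

\begin{Remark}
\cite{bho} require each $\Omega^k$ to have edge set exactly $S$. This does not make the problem easier. Replace $\Omega^k$ by $(1-t)\Omega^k+t\Omega'$, where $\Omega'\in\M_p$ has edge set $S$. For small $t>0$ all edge sets equal $S$ and all strengths exceed $\beta/2$, while error probabilities are continuous in $t$.
\end{Remark}

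\section{Estimation of the common edge set}\label{sec:upper}

To find the edges we need not estimate their weights. The following weaker object is enough.

\begin{definition}
A real function $T$ of $n$ observations from $N(0,\Sigma)$ in $\mathbb{R}^m$ is a \emph{$(\tau,V)$-edge statistic} if, for every $\Sigma=\Omega^{-1}\in\M_m$,
\[
\E T\ge\Omega_{12}^2-\tau,\qquad \E T\le\tau\ \text{ whenever }\Omega_{12}=0,\qquad \E T^2\le V .
\]
\end{definition}

\begin{lemma}\label{agg}
Suppose that $(\beta^2/8,V)$-edge statistics exist in all dimensions $2\le m\le2d+2$. If $K\ge CV\beta^{-4}d\log p$, then $S$ can be recovered with probability at least $1-1/p$.
\end{lemma}
\begin{proof}
Let $\tau=\beta^2/8$. For a set $A\ni i,j$ of at most $2d+2$ coordinates, apply the statistic to these coordinates, with $i,j$ listed first. Truncate it to $[-V/\tau,V/\tau]$, which moves its mean by at most $\tau$. Let $\bar T_{ij}(A)$ be the average over the populations. By Bernstein's inequality,
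\[
\PP\big(|\bar T_{ij}(A)-\E\bar T_{ij}(A)|>\tau\big)\le2\exp\{-K\tau^2/(4V)\}.
\]
There are at most $p^{2d+2}$ triples $(i,j,A)$, so with probability at least $1-1/p$ no deviation exceeds $\tau$. Declare $(i,j)$ an edge when
\begin{equation}\label{minmax}
\min_{|N|\le d}\ \max_{|N'|\le d}\ \bar T_{ij}\big(\{i,j\}\cup N\cup N'\big)>4\tau .
\end{equation}
If $A\supseteq N_i$, the Schur complement formula gives $[(\Sigma^k_{AA})^{-1}]_{ij}=\Omega^k_{ij}$. For a non-edge, the choice $N=N_i$ shows that the left side of \eqref{minmax} is at most $3\tau$. For an edge, the choice $N'=N_i$ shows that it is at least $\theta_{ij}^2-3\tau\ge5\tau$.
\end{proof}

The next lemma covers the range below $n_*$. Its statistic estimates $\Omega_{12}^2$ times an unknown positive weight, and the logarithm of this weight is only of order $mnq^n$.

\begin{lemma}\label{tilt}
Let $n,m\ge2$, $0<\tau\le1/2$ and $J=mnq^n+\log(n/\tau)$. There is a $(\tau,V)$-edge statistic with $\log V\le Cn^2J$.
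\end{lemma}
\begin{proof}
When $n$ is bounded we use only two observations, which changes only $C$. So assume $n=2$ or $n\ge n_0$, where $n_0$ is a large constant. Put $R=\sqrt q$ in the first case and $R=q(1+1/n)$ in the second. The polynomial
\[
Q(z)=1-nz^{n-1}+(n-1)z^n=\prod_{a=1}^n(1-\omega_az)
\]
has a double root at $1$, so we may take $\omega_1=\omega_2=1$. If $n\ge n_0$, then $|Q(z)-1|\le2enq^{n-1}\le1/2$ for $|z|\le R$. Thus in both cases $Q$ has no zero in this disc, all $|\omega_a|\le1/q$, and
\begin{equation}\label{Qb}
R\le\sqrt q,\qquad \log(R/q)\ge c/n,\qquad |\log Q(z)|\le Cnq^n\quad(|z|\le R).
\end{equation}
All logarithms and roots below are continued analytically from the origin.

\emph{Step 1: a generating function.} Put $\alpha_\zeta=(1-q\zeta)(1-\zeta/q)$, $\gamma_\zeta=4L\zeta/(1-L^2)$, and
\[
A_\zeta=\alpha_\zeta I+\gamma_\zeta\Sigma=(1+\zeta^2)I-2\zeta\,u(\Sigma).
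\]
Let $\cos\vartheta_1,\dots,\cos\vartheta_m$ be the eigenvalues of $u(\Sigma)$. The normal matrix $A_\zeta$ has eigenvalues $(1-\zeta e^{\ii\vartheta_l})(1-\zeta e^{-\ii\vartheta_l})$, and $A_q=\gamma_q\Sigma$. For small complex $\zeta$ put $t=\gamma_\zeta/\alpha_\zeta$ and
\[
\phi_\zeta(x)=\alpha_\zeta^{-m/2}e^{-t|x|^2/2},\qquad \psi_\zeta(x)=-t^2x_1x_2\,\phi_\zeta(x).
\]
Gaussian integration and the identity $(\Sigma^{-1}+tI)^{-1}=t^{-1}\{I-(I+t\Sigma)^{-1}\}$ give
\[
\E\phi_\zeta=(\det A_\zeta)^{-1/2},\qquad \E\psi_\zeta=(\det A_\zeta)^{-1/2}\,\gamma_\zeta\,[A_\zeta^{-1}]_{12}.
\]
For the observations $x^{(1)},\dots,x^{(n)}$ define
\[
\Phi_\zeta=\psi_\zeta(x^{(1)})\,\psi_\zeta(x^{(2)})\prod_{a=3}^n\phi_{\omega_a\zeta}(x^{(a)}).
\]
By independence, its mean is
\[
F(\zeta)=W(\zeta)\big(\gamma_\zeta[A_\zeta^{-1}]_{12}\big)^2,\qquad
W(\zeta)=\prod_{l=1}^m\big\{Q(\zeta e^{\ii\vartheta_l})\,Q(\zeta e^{-\ii\vartheta_l})\big\}^{-1/2}.
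\]
These formulas continue $F$ and $W$ analytically to $|\zeta|\le R$. On this disc, \eqref{Qb} gives $|\log W|\le C_1J$ and $|F|\le Ce^{C_1J}$ for a constant $C_1$. Since $Q$ has real coefficients, $\log W(q)$ is real. Hence
\begin{equation}\label{Fq}
F(q)=W(q)\,\Omega_{12}^2,\qquad e^{C_1J}W(q)\ge1 .
\end{equation}

\emph{Step 2: second moments near the origin.} Let $\sigma_l$ be the eigenvalues of $\Sigma$. If $|\zeta|$ is below a small constant, then $|t|\le C|\zeta|$ and
\[
\frac{\E|\phi_\zeta|^2}{|\E\phi_\zeta|^2}
=\prod_{l=1}^m\Big(1+\frac{|t|^2\sigma_l^2}{1+2\sigma_l\operatorname{Re}t}\Big)^{1/2}\le e^{Cm|\zeta|^2}.
\]
Also $\E|\psi_\zeta|^2\le C\,\E|\phi_\zeta|^2$, because weighting by $|\phi_\zeta|^2$ gives a Gaussian law with bounded covariance. Take $\delta=c\,q^{n/2}$ with $c$ small. For $|\zeta|=\delta$,
\[
\E|\Phi_\zeta|^2\le C|W(\zeta)|^2e^{Cnm\delta^2}\le e^{CJ}.
\]

\emph{Step 3: truncation.} Let $\Phi^{(h)}$ be the coefficient of $\zeta^h$ in $\Phi_\zeta$. By Cauchy's formula on $|\zeta|=\delta$, its mean is the coefficient of $\zeta^h$ in $F$, and its $L^2$ norm is at most $e^{CJ}\delta^{-h}$. Put
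\[
T=e^{C_1J}\operatorname{Re}\sum_{h=0}^rq^h\Phi^{(h)},\qquad r=\lceil C_2nJ\rceil .
\]
Cauchy's estimate for $F$ on $|\zeta|=R$ shows that, for $C_2$ large,
\[
\big|\E T-e^{C_1J}F(q)\big|\le Cn\,e^{2C_1J-cr/n}\le\tau .
\]
With \eqref{Fq}, this gives both conditions on $\E T$. Finally, $(\E T^2)^{1/2}\le(r+1)e^{CJ}\delta^{-r}\le e^{Cn^2J}$.
\end{proof}

Above $n_*$ there are enough observations to approximate the inverse directly.

\begin{lemma}\label{poly}
For $1\le\ell\le n$ and $m\geq2$ there is a statistic $U$ such that, for all $\Sigma\in\M_m$,
\[
|\E U-\Omega_{12}|\le2q^{\ell}/L,\qquad \E U^2\le\{C(1+m/n)\}^{\ell}.
\]
It can be computed in $2^\ell(nm)^{C}$ arithmetic operations.
\end{lemma}
\begin{proof}
By \eqref{cheb}, the polynomial $\sigma^{-1}\{1-\mathsf T_{\ell+1}(u(\sigma))/\mathsf T_{\ell+1}(u(0))\}$ is within $2q^\ell/L$ of $1/\sigma$ on $[L,1/L]$. It has degree $\ell$ and coefficients bounded by $C^\ell$. So it suffices to estimate $[\Sigma^h]_{12}$ without bias for $1\le h\le\ell$, with second moment at most $\{C(1+m/n)\}^h$.

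Form $h$ disjoint batches of $n'=\lfloor n/h\rfloor$ observations, with uncentered sample covariance matrices $\hat\Sigma_1,\dots,\hat\Sigma_h$. The average over permutations
\[
U_h=\frac1{h!}\sum_{\pi}\big[\hat\Sigma_{\pi(1)}\cdots\hat\Sigma_{\pi(h)}\big]_{12}
\]
is unbiased. It is computed over subsets of the batches by the recursion $v(\emptyset)=e_2$, $v(B)=\sum_{a\in B}\hat\Sigma_av(B\setminus\{a\})$.

Now $U_h$ is the average of $e_1^T\prod_{l=1}^h(x^{(a_l)}x^{(a_l)T})e_2$ over ordered tuples with one observation from each batch. Draw two such tuples independently and write them as two rows of $h$ factors. Each factor has a left and a right end, and adjacent ends in a row are joined by matrix multiplication. Wick's formula expresses the expected product as a sum of diagrams. In a diagram, $t$ positions of the first row are matched with $t$ positions of the second, and the ends of each matched pair are linked across the rows in one of two ways. The two ends of every other position are linked to each other. Each link contributes a factor $\Sigma$, so a diagram with $\kappa$ closed cycles has absolute value at most $L^{-2h}m^\kappa$. The diagram occurs only if matched positions carry the same observation, which has probability
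\[
\frac{1}{h(h-1)\cdots(h-t+1)\,n'^{\,t}}\le(2e/n)^t .
\]

Fix the two sets of $t$ positions, and link all other positions. Then attach the matched positions of the first row from left to right. Each step has at most $2t$ choices. The path through the right end of the current position stays open, since it leads to a position not yet attached or to $e_2$. So a cycle closes only if the left end is linked to the other extremity of its own path. At most one choice does this, and it closes one cycle. The sum of $m^\kappa$ over all choices is therefore at most $(m+2t)^t$, and
\[
\E U_h^2\le L^{-2h}\sum_{t=0}^h\binom ht^2\Big(\frac{2e(m+2t)}{n}\Big)^t\le\{C(1+m/n)\}^h.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}, part 1]
Let $\tau=\beta^2/8$, and let $\ell$ be the least integer with $2(2q^\ell/L)^2\le\tau$. Then $2\ell\le n_*+C$.

Suppose first that $n\ge2\ell$. Compute independent copies $U,U'$ of the statistic in Lemma \ref{poly} from $\lfloor n/2\rfloor$ observations each, and put $T=2UU'$. Then $\E T=2(\E U)^2$ is at most $\tau$ when $\Omega_{12}=0$, and in general
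\begin{equation}\label{two}
\Omega_{12}^2-\tau\le\E T\le4\Omega_{12}^2+2\tau .
\end{equation}
So $T$ is an edge statistic with $V=(Cd/n)^{2\ell}$ in all dimensions $m\le2d+2$.

Suppose next that $n<2\ell$. Then $\log d\le Cndq^n$. Indeed, $dq^n\ge c$ throughout this range, and $dq^n\ge\sqrt d$ when $n\le n_*/2$. Hence Lemma \ref{tilt} applies with $J\le Cndq^n$ and gives $\log V\le Cn^3dq^n$.

In both cases we conclude by Lemma \ref{agg}. Since $d=q^{-n_*}\geq2$, constants and fixed powers of $d$ are absorbed in the factor $C^{n_*}$.
\end{proof}

The rule \eqref{minmax} is an exhaustive search. Above the transition it can be avoided.

\begin{theorem}\label{fast}
If $n_*+C\le n\le d<p$ and $K\ge(Cd/n)^{n_*}\log p$, then $S$ can be recovered with probability at least $1-1/p$ in $Kp^2d^{C}$ arithmetic operations.
\end{theorem}
\begin{proof}
Use $T=2UU'$ with $\tau=L^8\beta^2/10$, and put $\theta_{ij}^2(A)=K^{-1}\sum_k[(\Sigma^k_{AA})^{-1}]_{ij}^2$. By \eqref{two} and the proof of Lemma \ref{agg}, with probability at least $1-1/p$,
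\[
\theta_{ij}^2(A)-3\tau\le\bar T_{ij}(A)\le4\theta_{ij}^2(A)+4\tau
\quad\text{whenever }|A|\le4L^{-6}/\tau+2=O(d).
\]
For each $i$, start from $A=\{i\}$. As long as some $j\notin A$ has $\bar T_{ij}(A\cup\{j\})>5\tau$, add one such $j$ to $A$.

Fix a population, and let $\Gamma$ be the conditional covariance matrix of the remaining coordinates given those in $A\setminus\{i\}$. Its spectrum lies in $[L,1/L]$. Let $g_j$ be the $(i,j)$ entry of the precision matrix of the coordinates in $A\cup\{j\}$. Then $g_j=-\Gamma_{ij}/(\Gamma_{ii}\Gamma_{jj}-\Gamma_{ij}^2)$, so $L^2|\Gamma_{ij}|\le|g_j|\le L^{-2}|\Gamma_{ij}|$. Adding $j$ lowers the conditional variance of $x_i$ by $\Gamma_{ij}^2/\Gamma_{jj}\ge L^5g_j^2$. On average over populations, each step therefore lowers it by at least $L^5\tau/4$, and there are at most $4L^{-6}/\tau$ steps.

Suppose $B=N_i\setminus A$ is nonempty. Then $\Gamma_{Bi}\Omega_{ii}=-\Gamma_{BB}\Omega_{Bi}$, which gives $\sum_{j\in B}g_j^2\ge L^8\sum_{j\in B}\Omega_{ij}^2$. So some $j\in B$ has $\theta^2_{ij}(A\cup\{j\})\ge10\tau$, and the procedure continues. Thus it stops with $A\supseteq N_i$, and then $N_i=\{j\in A\setminus\{i\}:\bar T_{ij}(A)>5\tau\}$. It evaluates $O(p^2d)$ averages, and $2^\ell\le d^C$.
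\end{proof}

\section{Results related to the lower bound}\label{sec:lower}

The \emph{sample law} of a prior on precision matrices is the law obtained by drawing $\Omega$ from the prior and then $n$ observations from $N(0,\Omega^{-1})$.

\begin{definition}
Priors $\pi_0,\pi_1$ on $\M_{m+2}$, where $m+2\le d+1$, form an \emph{$\eta$-pair} if
\[
\pi_0(\Omega_{12}=0)=1,\qquad \pi_1(|\Omega_{12}|\ge2\beta)\ge3/4,
\]
and their sample laws satisfy $H^2(P_0,P_1)\le\eta$.
\end{definition}

\begin{lemma}\label{red}
Let $d\ge C$, $n\le d$ and $p\ge d^2$. If an $\eta$-pair exists and $K\le(\log p)/(24\eta)$, then every estimator has $\PP(\hat S=S)<1/2$ at some member of $\mathcal P$.
\end{lemma}
\begin{proof}
We split the coordinates into independent blocks and give each block an independent uniform label in $\{0,1\}$. Leftover coordinates are standard normal. Suppose the data of one block have affinity $\rho=1-H^2$ under the two labels. Then the Bayes error for one label is at least $\rho^2/4$. By independence, the labels of $B$ blocks are all guessed correctly with probability at most $\exp(-B\rho^2/4)$.

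Suppose $K<32\log p$. Use $\lfloor p/2\rfloor$ blocks of size two. In every population, the precision matrix of a block has unit diagonal and off-diagonal entry $\beta$ times the label. The Kullback--Leibler divergence of label $0$ from label $1$ is $-\frac12Kn\log(1-\beta^2)\le Kn\beta^2\le\frac12\log p$. Hence $\rho^2\ge p^{-1/2}$, and the claim follows.

Suppose $K\ge32\log p$, so that $\eta\le1/2$. Use $B=\lfloor p/(m+2)\rfloor\ge p^{1/3}$ blocks of size $m+2$. Let $D$ be the leading $(m+2)\times(m+2)$ submatrix of a symmetric Sylvester--Hadamard matrix of order less than $2(m+2)$. Let $D_0$ be $D$ with the entries $(1,2)$ and $(2,1)$ set to zero. Both have norm at most $4\sqrt d$, so
\begin{equation}\label{had}
I+2\beta D,\quad I+2\beta D_0\ \in\ \M_{m+2}.
\end{equation}
In $\lfloor K/2\rfloor$ populations give every block the precision matrix $I+2\beta D_0$. All pairs in a block other than $(1,2)$ then have strength at least $\beta$. In the other populations draw the matrices independently from $\pi_0$ or $\pi_1$, according to the label.

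By Hoeffding's inequality, $\theta_{12}\ge\beta$ in all blocks with label $1$, except with probability $pe^{-K/16}\le1/p$. On this event the parameter lies in $\mathcal P$ and $S$ determines the labels. Also $\rho^2\ge(1-\eta)^{2K}\ge e^{-4\eta K}\ge p^{-1/6}$. So at some member of $\mathcal P$ the probability of success is at most $\exp(-p^{1/6}/4)/(1-1/p)<1/2$.
\end{proof}

Both of our pairs use extrapolation from the spectrum to zero.

\begin{lemma}\label{lag}
Let $L'\in(0,1)$, $q'=(1-L')/(1+L')$ and $\ell\ge1$. There are points $\sigma_0<\dots<\sigma_\ell$ in $[L',1/L']$ such that the weights $\lambda_j=\prod_{l\ne j}\sigma_l/(\sigma_l-\sigma_j)$ satisfy
\[
\sum_j\lambda_jP(\sigma_j)=P(0)\quad\text{whenever }\deg P\le\ell,\qquad 1\le\Lambda:=\sum_j|\lambda_j|\le q'^{\,-\ell}.
\]
\end{lemma}
\begin{proof}
The first claim is Lagrange interpolation. Define $u$ with $L'$ in place of $L$, and choose $u(\sigma_j)=\cos(j\pi/\ell)$. The sign of $\lambda_j$ is $(-1)^j=\mathsf T_\ell(u(\sigma_j))$. So $\Lambda=\mathsf T_\ell(u(0))$, and \eqref{cheb} applies.
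\end{proof}

\begin{lemma}\label{wave}
For $2\le n\le d$ there is an $\eta$-pair with $\eta=12\exp(-cn^{-4}dq^n)$.
\end{lemma}
\begin{proof}
Put $h=c_1n^{-2}$, $r=\lfloor c_2n^{-4}dq^n\rfloor$ and $\Delta=4\beta$, where first $c_1$ and then $c_2$ are chosen small. We construct a $3\cdot4^{-r}$-pair, which proves the lemma. If $r=0$, two point masses will do, so assume $r\ge1$. Let $m\in\{d-2,d-1\}$ be even. Apply Lemma \ref{lag} with $\ell=n$ and $L'=L+(1-L)/(2n)$. Then $q'\ge q(1-1/n)$, so $\Lambda\le4q^{-n}$. For small $c_2$,
\begin{equation}\label{small}
19\,nr\Lambda<m/2,\qquad 72\pi^2\Lambda r\Delta^2/h^2\le1/8 .
\end{equation}
In particular $\Delta\le h$.

\emph{Step 1: a family of mixtures.} A parameter $\vartheta$ consists of integers $\nu_1,\dots,\nu_n$ and symmetric $2\times2$ matrices $\Theta,\Gamma_0,\dots,\Gamma_n$. Put $\nu_0=m/2-\sum_{j\ge1}\nu_j$. Call $\vartheta$ \emph{admissible} if $\nu_0,\dots,\nu_n\ge1$ and all entries of $\Theta-I$ and $\Gamma_j-3hI$ are at most $h$ in absolute value. In that case $hI\preceq\Gamma_j\preceq5hI$.

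Split $z\sim N(0,I_m)$ into groups of sizes $2\nu_0,\dots,2\nu_n$, and let $z_j\in\mathbb{R}^2$ be the first two coordinates of group $j$. Obtain $x\in\mathbb{R}^m$ by multiplying group $j$ by $\sqrt{\sigma_j}$ and then applying an orthogonal matrix $O$. With an independent $e\sim N(0,I_2)$, put
\[
y=\sum_{j=0}^n\Gamma_j^{1/2}z_j+\Theta^{1/2}e .
\]
Let $\Sigma=\Omega^{-1}$ be the covariance matrix of $(y,x)$. For small $c_1$,
\[
\|\Sigma_{yy}-I\|\le\frac{1-L}2,\qquad
\|\Sigma_{yx}\|^2=\Big\|\sum_j\sigma_j\Gamma_j\Big\|\le\frac{1-L}{2}\cdot\frac{1-L}{2n}.
\]
The spectrum of $\Sigma_{xx}$ lies in $[L,1/L]$, at distance at least $(1-L)/(2n)$ from both ends. Taking Schur complements in $\Sigma-LI$ and $L^{-1}I-\Sigma$ gives $\Sigma\in\M_{m+2}$. Moreover $\Omega_{yy}=\Theta^{-1}$. So, with $s=\Theta_{12}$, we have $\Omega_{12}=0$ if $s=0$, and $|\Omega_{12}|\ge2\beta$ if $|s|=\Delta$.

Draw $O$ from Haar measure. Let $Q_\vartheta$ be the resulting sample law of the data matrices $Y\in\mathbb{R}^{n\times2}$ and $X\in\mathbb{R}^{n\times m}$.

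\emph{Step 2: an exact equation.} Given $(Y,XX^T)$, the matrix $X$ is uniform on its orbit under the orthogonal group, whatever $\vartheta$ is. So a signed mixture of the $Q_\vartheta$ vanishes if the corresponding mixture of the laws of $(Y,XX^T)$ does. For $V\in\mathbb{R}^{n\times2}$ and a real symmetric $n\times n$ matrix $Z$, put
\[
P(\sigma)=\det(I+\ii\sigma Z),\qquad \Psi(\sigma)=\tfrac12V^T(I+\ii\sigma Z)^{-1}V .
\]
Gaussian integration gives the characteristic function
\[
\varphi_\vartheta=\E\, e^{\ii\tr(V^TY)-\frac{\ii}{2}\tr(ZXX^T)}
=e^{-\tr(\Theta\Psi(0))}\prod_{j=0}^nP(\sigma_j)^{-\nu_j}e^{-\tr(\Gamma_j\Psi(\sigma_j))}.
\]
Diagonalizing $Z$ and using the Cauchy--Binet formula shows that $P(\sigma)\det\Psi(\sigma)$ is a polynomial of degree at most $n-2$. Hence $P(\sigma)\{\det\Psi(0)-\det\Psi(\sigma)\}$ is a polynomial of degree at most $n$ that vanishes at $0$. By Lemma \ref{lag},
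\begin{equation}\label{key}
\sum_{j=0}^n\lambda_jP(\sigma_j)\{\det\Psi(0)-\det\Psi(\sigma_j)\}=0 .
\end{equation}

For a symmetric $2\times2$ variable $\Gamma$, let $\Box_\Gamma=\partial_{\Gamma_{12}}^2-4\partial_{\Gamma_{11}}\partial_{\Gamma_{22}}$. This operator multiplies $e^{-\tr(\Gamma\Psi)}$ by $-4\det\Psi$. For $j\geq1$, let $E_j$ translate a measure by $\nu_j\mapsto\nu_j-1$, and let $E_0$ be the identity. Applying $E_j$ to a measure multiplies the integral of $\varphi_\vartheta$ by $P(\sigma_j)/P(\sigma_0)$. Define
\[
\mathcal K=\sum_{j=0}^n\lambda_jE_j(\Box_\Theta-\Box_{\Gamma_j}),
\]
with derivatives in the sense of distributions. Suppose that $\mu$ and $\mathcal K\mu$ are finite signed measures supported on admissible parameters. Integration by parts and \eqref{key} give $\int\varphi_\vartheta\,d(\mathcal K\mu)=0$ for all $V,Z$. Therefore
\begin{equation}\label{null}
\int Q_\vartheta\,d(\mathcal K\mu)(\vartheta)=0 .
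\end{equation}
Since $\sum_j\lambda_j=1$, we can write $\mathcal K=(1+\mathcal E)\partial_s^2-\mathcal A$, where
\[
\mathcal E=\sum_{j=1}^n\lambda_j(E_j-1),\qquad
\mathcal A=\sum_{j=0}^n\lambda_jE_j\big(4\partial_{\Theta_{11}}\partial_{\Theta_{22}}+\Box_{\Gamma_j}\big).
\]
These two operators commute and do not involve $s$.

\emph{Step 3: a smooth measure.} We define a product probability measure $w$ on all coordinates of $\vartheta$ except $s$. For $j\ge1$, let $\nu_j$ be $2r+1$ plus a sum of $r$ independent uniform variables on $\{0,\dots,M-1\}$, where $M=\lceil16\Lambda\rceil$. A difference $E_j-1$ turns one uniform law into a measure of norm $2/M$. So a product of $l\le r$ such differences, applied to the law of $(\nu_1,\dots,\nu_n)$, gives a measure of norm at most $(2/M)^l$.

Let each continuous coordinate be the center of its admissible interval plus a sum of $2r$ independent variables with density proportional to $\cos^2(\pi rx/h)$ on $|x|\le h/(2r)$. This density has Fisher information $\mathcal I=(2\pi r/h)^2$. A sum of $t$ copies has information at most $\mathcal I/t$ \citep{sta}. By Cauchy--Schwarz, the derivative of its density has $L^1$ norm at most $(\mathcal I/t)^{1/2}$. For $1\le l\le2r$, split the $2r$ summands into $l$ groups of size at least $r/l$ and differentiate each group once. This bounds the $L^1$ norm of the $l$-th derivative by $(4\pi^2rl/h^2)^{l/2}$.

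The coefficients of $\mathcal A$ have total absolute value at most $9\Lambda$. Hence $\|\mathcal A^a\mathcal E^lw\|\le(72\pi^2\Lambda ra/h^2)^a8^{-l}$ for $0\le a,l\le r$. Using \eqref{small} and $(2a)!\ge a^a$, we get
\begin{equation}\label{norms}
\frac{\Delta^{2a}}{(2a)!}\,\|\mathcal A^a\mathcal E^lw\|\le8^{-a-l},\qquad 0\le a,l\le r .
\end{equation}
All these measures are supported on admissible values. Indeed, each $\nu_j$ with $j\geq1$ is lowered at most $2r$ times, and $\sum_{j\ge1}\nu_j\le nr(M+2)\le19nr\Lambda<m/2$.

\emph{Step 4: an approximate solution.} Let $\mathcal B_a=\sum_{l<r}\binom{-a}{l}\mathcal E^l$, the truncated series of $(1+\mathcal E)^{-a}$. Then $\mathcal B_0=1$, and Pascal's rule gives
\[
(1+\mathcal E)\mathcal B_{a+1}=\mathcal B_a+\binom{-a-1}{r-1}\mathcal E^r .
\]
For $a\ge1$ we have $|\binom{-a}l|\le2^{a+l-1}$, so \eqref{norms} implies
\begin{equation}\label{norms2}
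\frac{\Delta^{2a}}{(2a)!}\,\|\mathcal A^a\mathcal B_aw\|\le4^{-a},\qquad 0\le a\le r .
\end{equation}
On the $s$-axis put $f_{-1}=\delta_\Delta+\delta_{-\Delta}$ and $f_a(s)=(\Delta-|s|)_+^{2a+1}/(2a+1)!$ for $a\ge0$. For $a\geq0$,
\[
f_a''=f_{a-1}-\frac{2\Delta^{2a}}{(2a)!}\,\delta_0,\qquad \|f_{a-1}\|=\frac{2\Delta^{2a}}{(2a)!}.
\]
Take $\mu=\sum_{a=0}^{r-1}f_a\otimes\mathcal A^a\mathcal B_{a+1}w$. The sum for $\mathcal K\mu$ telescopes to
\[
\mathcal K\mu=f_{-1}\otimes w-\delta_0\otimes v+\mathrm{rem},
\]
where
\begin{align*}
v&=2\sum_{a=0}^{r-1}\frac{\Delta^{2a}}{(2a)!}\mathcal A^a\mathcal B_aw,\\
\mathrm{rem}&=\sum_{a=0}^{r-1}\binom{-a-1}{r-1}f_a''\otimes\mathcal A^a\mathcal E^rw-f_{r-1}\otimes\mathcal A^r\mathcal B_rw .
\end{align*}
By \eqref{norms} and \eqref{norms2},
\[
\|v-2w\|\le\frac23,\qquad
\|\mathrm{rem}\|\le4\sum_{a\ge0}2^{a+r-1}8^{-a-r}+2\cdot4^{-r}\le5\cdot4^{-r}.
\]

Let $v=v^+-v^-$ be the Jordan decomposition, so that $\|v^-\|\le2/3$ and $v^+\neq0$. Put
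\[
\mu_0=\delta_0\otimes v^+,\qquad \mu_1=f_{-1}\otimes w+\delta_0\otimes v^- .
\]
By \eqref{null}, $\|\int Q_\vartheta\,d\mu_1-\int Q_\vartheta\,d\mu_0\|\le5\cdot4^{-r}$. The measure $\mu_1$ has mass between $2$ and $8/3$, of which $2$ lies on $\{|s|=\Delta\}$. Normalize $\mu_0$ and $\mu_1$, and let $\pi_0,\pi_1$ be the induced laws of $\Omega$. Then $\pi_0(\Omega_{12}=0)=1$, $\pi_1(|\Omega_{12}|\ge2\beta)\ge3/4$, and $\|P_1-P_0\|\le10\cdot4^{-r}/\|\mu_1\|\le5\cdot4^{-r}$. Hence $H^2(P_0,P_1)\le3\cdot4^{-r}$.
\end{proof}

The second construction gives the exact exponent above the transition. It is stated in a form that also serves Section \ref{sec:inf}.

\begin{lemma}\label{spike}
Fix $L'\in(L,1)$ and put $q'=(1-L')/(1+L')$. There are constants $c_0,C$, depending on $L$ and $L'$, with the following property. Let $\ell\ge1$ be an integer and let $s\ge2$, with $n+\ell+s\le c_0m$. Let $0<\Delta\le c_0q'^{\,\ell}$, and put
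\[
\chi_0=m\,\{C(n+\ell+s)/m\}^{\ell/2}.
\]
Then there are priors $\pi^\varsigma$ on $\M_{m+2}$, for $\varsigma\in\{-1,0,1\}$, under which $\Omega_{12}=\varsigma\Delta$, and whose sample laws satisfy
\[
H^2(P^1,P^{-1})\le C(\chi_0^2+e^{-s}),\qquad
H^2\big(P^0,\tfrac12(P^1+P^{-1})\big)\le C(\chi_0^4+e^{-s}).
\]
\end{lemma}
\begin{proof}
\emph{Step 1: explicit sample laws.} Take $\sigma_j,\lambda_j$ from Lemma \ref{lag}. Put $t_j=1/\sigma_j-L'\ge0$ and $g_{j\pm}=\{\Delta(|\lambda_j|\pm\varsigma\lambda_j)\}^{1/2}$, so that $\sum g_{j\pm}^2\le2c_0$. Let $\Xi$ be a matrix with $2\ell+2$ columns $\xi_{j\pm}\in\mathbb{R}^m$. Define $\Omega$ as the matrix of the quadratic form
\[
y_1^2+y_2^2+L'|x|^2+\sum_{j,\pm}\Big(\sqrt{t_j/m}\;\xi_{j\pm}^Tx+g_{j\pm}\,\frac{y_1\pm y_2}{\sqrt2}\Big)^2 .
\]
Then $\Omega\succeq L'I$ and $\Omega_{12}=\varsigma\Delta\sum_j\lambda_j=\varsigma\Delta$. Give $\Xi$ the density proportional to $e^{-\|\Xi\|_F^2/2}(\det\Omega)^{-n/2}$. The determinant cancels in the joint density of $\Xi$ and the data $(Y,X)$. Each column of $\Xi$ can then be integrated out, using
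\begin{equation}\label{gint}
\int e^{-|\xi|^2/2-|A\xi+v|^2/2}\,d\xi\ \propto\ \det(I+AA^T)^{-1/2}\,e^{-v^T(I+AA^T)^{-1}v/2}.
\end{equation}
Let $G=XX^T/m$, and let $Y_1,Y_2$ be the columns of $Y$. The data have density proportional to $f\,e^{-\varsigma\chi}$. Here $f$ does not depend on $\varsigma$ and is even in $Y_2$, and
\[
\chi=\Delta\,Y_1^T\varrho(G)Y_2,\qquad
\varrho(g)=\sum_{j=0}^\ell\frac{\lambda_j}{1+t_jg}=\frac{(1-L'g)^\ell}{\prod_{j}(1+t_jg)} .
\]
The last identity is a partial fraction expansion, because $(t_j+L')^\ell/\prod_{l\ne j}(t_j-t_l)=\lambda_j$. It extends by continuity to the case where some $t_j$ is zero. Hence $\|\varrho(G)\|\le\|I-L'G\|^\ell$.

\emph{Step 2: distances.} We use the following bounds of \citet[Theorem II.13]{dav}. Let $a\ge a'$. A standard Gaussian $a\times a'$ matrix has expected norm at most $\sqrt a+\sqrt{a'}$. With probability at least $1-2e^{-s}$, all its singular values are within $\sqrt{a'}+\sqrt{2s}$ of $\sqrt a$.

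Given $\Xi$, the covariance matrix of an observation is at most $I/L'$. So $\|Y\|_F^2\le C(n+s)$, except with probability $e^{-s}$. The covariance matrix of $x$ equals $I/L'$ on the orthogonal complement of the columns of $\Xi$. So $L'XX^T$ lies between two standard Wishart matrices with $m-2\ell-2$ and $m$ degrees of freedom. It follows that the event
\[
\mathcal G=\big\{\|Y\|_F^2\le C(n+s),\ \ \|I-L'G\|^2\le C(n+\ell+s)/m\big\}
\]
has probability at least $1-5e^{-s}$ for each $\varsigma$. On $\mathcal G$ we have $|\chi|\le\chi_0$.

Suppose that two laws give $\mathcal G$ at least this probability, and that on $\mathcal G$ their log density ratio is within $\delta$ of a constant. Their conditional laws given $\mathcal G$ have density ratio in $[e^{-2\delta},e^{2\delta}]$. By the triangle inequality, the two laws satisfy $H^2\le C(\delta^2+e^{-s})$. For $\varsigma=1$ against $\varsigma=-1$ we can take $\delta=2\chi_0$. Since $\chi$ is odd in $Y_2$, the equal mixture of these two laws has density proportional to $f\cosh\chi$. For this mixture against $\varsigma=0$ we can take $\delta=\chi_0^2/2$.

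\emph{Step 3: the spectrum.} Given the data, the columns of $\Xi$ are independent, with densities proportional to the integrand of \eqref{gint}. Each is Gaussian, with covariance at most $I$ and mean of norm at most $|v|\le g_{j\pm}\|Y\|_F$. The centered matrix becomes standard Gaussian on adding an independent centered Gaussian matrix. By Jensen's inequality its expected norm is at most $\sqrt m+\sqrt{2\ell+2}$. Gaussian concentration now gives $\|\Xi\|\le\sqrt m+C\sqrt{n+\ell+s}$, with overall probability at least $1-2e^{-s}$. On this event,
\[
\|\Omega_{xx}\|\le1/L'+C\sqrt{c_0},\qquad \|\Omega_{yy}\|\le1+2c_0,\qquad \|\Omega_{xy}\|\le C\sqrt{c_0}.
\]
So $\Omega\in\M_{m+2}$ if $c_0$ is small. Let $\pi^\varsigma$ be the law of $\Omega$ conditioned on $\Omega\in\M_{m+2}$. Conditioning moves each sample law by at most $4e^{-s}$ in norm, so the bounds of Step 2 persist.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}, part 2]
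A small $c_\epsilon$ forces both $d/n$ and $d$ to be large, and $o(1)$ refers to $d/n\to\infty$. Apply Lemma \ref{spike} with $m=d-1$, $\Delta=2\beta$, $s=n_*\log d$, and the largest $\ell$ such that $2\beta\le c_0q'^{\,\ell}$. Then $2\ell=\log d/\log(1/q')+O(1)$. Choose $L'$ so close to $L$ that $2\ell\ge(1-\epsilon/3)n_*$ for large $d$.

Since $\ell+s=O(\log^2d)$, we have $\log\{m/(n+\ell+s)\}=(1+o(1))\log(d/n)$. Also $\log m=O(n_*)$. Therefore
\[
C(\chi_0^4+e^{-s})\le\tfrac1{24}(d/n)^{-(1-\epsilon)n_*}
\]
when $d/n$ is large. Lemma \ref{red}, applied to $\pi^0$ and $\frac12(\pi^1+\pi^{-1})$, proves the claim for $K\le(d/n)^{(1-\epsilon)n_*}\log p$.

Lemmas \ref{red} and \ref{wave} prove it for $K\le e^{z}(\log p)/288$, where $z=cn^{-4}dq^n$. If $e^{z/2}\ge288$, this covers $K\le e^{z/2}\log p$. Otherwise that range is covered by the previous paragraph.
\end{proof}

\section{Statistical inference for linear combinations}\label{sec:inf}

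Fix $i\ne j$ and signs $a_1,\dots,a_K\in\{-1,1\}$, and let
\[
Y_{ij}=\frac1K\sum_{k=1}^Ka_k\Omega^k_{ij}.
\]
This covers the average weight of an edge and the contrast between two equal groups of populations. Let $\mathcal R$ be the infimum of the numbers $\delta$ for which some interval $[\hat Y-\delta,\hat Y+\delta]$ covers $Y_{ij}$ with probability at least $0.95$ throughout $\mathcal P$. For fixed $K$ and large $n$, the debiased estimates of \cite{bho} give intervals of order $(nK)^{-1/2}$. The next theorem gives the rate when $n\ll d$.

\begin{theorem}\label{inf}
Fix $\epsilon>0$. Let $d/n\to\infty$, $p>d$ and $\log\log p=o(\log K)$. Suppose that $\kappa=\log K/\log(d/n)$ satisfies $(1+\epsilon)n_*\le\kappa\le n$. Then
\[
\mathcal R=q^{(1+o(1))\kappa}=K^{-(1+o(1))\log(1/q)/\log(d/n)} .
\]
The lower bound holds even if $S$ is known.
\end{theorem}
\begin{proof}
Fix $\eta\in(0,1)$. The hypotheses imply the condition in part 1 of Theorem \ref{main}, so $\hat S=S$ with probability tending to one. In population $k$, compute the statistic $U^k$ of Lemma \ref{poly} with $\ell=\lfloor(1-\eta)\kappa\rfloor$, using the coordinates $i$, $j$ and the estimated neighbors of $i$. Put $\hat Y=K^{-1}\sum_ka_kU^k$. On $\{\hat S=S\}$ this equals the estimator built from the true neighbors. By Chebyshev's inequality, with probability at least $0.99$ the error of the latter is at most
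\[
2q^\ell/L+10K^{-1/2}(Cd/n)^{\ell/2}.
\]
The second term is at most $\exp\{-\frac12\eta\kappa\log(d/n)+O(\kappa)\}=o(q^\kappa)$. Hence eventually $\mathcal R\le Cq^{(1-\eta)\kappa}$.

For the lower bound let $(i,j)=(1,2)$. Apply Lemma \ref{spike} with $m=d-1$, $\ell=\lceil(1+\eta)\kappa\rceil$, $s=2\log K$ and $\Delta=c_0q'^{\,\ell}$. Here $n+\ell+s\le Cn\log(d/n)=o(d)$ and $\log m=o(\log K)$. So $\chi_0^2\le K^{-1-\eta+o(1)}$, and $KH^2(P^1,P^{-1})\to0$.

Use one block of size $d+1$, with the other coordinates independent and standard normal. In $\lfloor K/2\rfloor$ populations give the block the matrix $I+2\beta D$ from \eqref{had}. This makes $S$ the complete graph on the block, with all strengths at least $\beta$. Draw each remaining population $k$ from $\pi^{a_k}$ under one hypothesis and from $\pi^{-a_k}$ under the other. The total variation distance between the two laws of the data tends to zero. The value of $Y_{12}$ is constant under each hypothesis, and the two values differ by at least $\Delta$. Hence eventually $\mathcal R\ge\Delta/2$. Finally, let $\eta\downarrow0$ and $L'\downarrow L$.
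\end{proof}

\begin{Remark}
The exponent of $K$ in Theorem \ref{inf} tends to zero. In this regime the graph is recovered exactly, yet no debiasing of any estimator can restore intervals of order $K^{-1/2}$.
\end{Remark}

\section{Conclusion}

We have determined how far the number of populations can replace observations within populations, when well-conditioned precision matrices share a sparsity pattern and nothing else. Below $n_*=\log d/\log(1/q)$ observations per population, the logarithm of $K^*/\log p$ is $dq^n$ up to a power of $n$. Above $n_*$, it is $(1+o(1))n_*\log(d/n)$. The same number $q$ gives the exact exponent for confidence intervals. Since the lower bounds hold for every estimator, any method that uses polynomially many populations with $n\ll d$ must rely on more than the shared pattern and the eigenvalue bounds.

Two questions remain. Our bounds below the transition leave the factor in front of $dq^n$ between $n^{-4}$ and $n^3$. In that range our estimator is also an exhaustive search, and we do not know whether time polynomial in the size of the data is enough.

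\end{document}
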